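# Finding Favourite Tuples on Data Streams in Nearly Linear Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

A user with an unknown linear utility wants a near-best tuple from a stream of $n$ tuples in the unit ball of $\mathbb R^d$, and can only compare pairs of real tuples. A plain scan keeps $d$ numbers but asks $n-1$ comparisons. On random-order streams, the algorithm of Zhang, Tatti and Gionis asks $\tilde O(d)$ comparisons but keeps $\tilde O(d^2)$ numbers. We show that, for a small fixed additive regret $\epsilon$, quadratic memory is the price of never erring.

Allowing a small failure probability, we give a single-pass algorithm for random-order streams with $\tilde O(d/\epsilon^4)$ comparisons and $\tilde O(d/\epsilon^4)$ bits. It assumes that an earlier tuple can be shown to the user through its identifier. A second algorithm needs no identifiers and works for any order fixed in advance. It also tolerates independent noise with an unknown link function, and sufficiently narrow ties. For fixed regret and noise level, it keeps $\tilde O(d)$ numbers and asks $\tilde O(d^3)$ comparisons.

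Conversely, for small constant $\epsilon$, asking $o(n/d)$ comparisons requires $\Omega(d)$ bits, and $\Omega(d^2)$ bits if the algorithm never errs. Both lower bounds hold in random order, even with identifiers.

## 1 Introduction

**Table 1.** Single-pass algorithms that show only real tuples, for fixed regret and noise level. Memory counts stored numbers.

| Algorithm | Memory | Comparisons | Order | Noise | Needs identifiers | May fail |
|---|---|---|---|---|---|---|
| Plain scan | $O(d)$ | $n-1$ | any | no | no | no |
| Zhang et al. [18] | $\tilde O(d^2)$ | $\tilde O(d)$ | random | no | no | no |
| Theorem 1 | $\tilde O(d)$ | $\tilde O(d)$ | random | no | yes | yes |
| Theorem 2 | $\tilde O(d)$ | $\tilde O(d^3)$ | any fixed | yes | no | yes |

Helping a person pick one item from a very large collection is a basic task for a data system. People can rarely state their preferences as numbers, so a common approach is to show them two items and ask which is better. In the standard model, items are tuples $x\in\mathbb R^d$, and the utility of $x$ is $u^Tx$ for an unknown vector $u$.

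Zhang, Tatti and Gionis [18] showed that a near-best tuple can be found in one pass over a random-order stream with $O(d\log^2(d/\epsilon)\log n)$ comparisons. Their algorithm builds *filters*. A filter is a sorted sample of about $d$ tuples, and it discards a new tuple when a quadratic program proves that doing so is harmless. Each tuple has $d$ attributes, so the memory is quadratic in $d$.

**Example 1.** Let each tuple be the embedding of a film, with $d=10^4$. A sample of $d$ embeddings holds $10^8$ numbers, and such samples are kept for every active user. Yet the user never looks at an embedding. Two titles are enough to ask a question.

Quadratic memory may look unavoidable. Suppose that the tuples seen so far fill a subspace of dimension $d/2$. A tuple far from this subspace could be the favourite and must be noticed, and describing the subspace takes about $d^2$ numbers. We show that this reasoning is valid only for algorithms that are never allowed to fail.

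Our filters store a short random sketch of each sampled tuple. A plain random sketch prunes nothing, because two tuples of equal utility can be far apart. We therefore *train* the sketch to bring such tuples together. The main difficulty is to ensure that training does not also erase the unknown direction $u$, although no utility value is ever observed.

Our contributions are as follows.

(*i*) For random-order streams with identifiers, we obtain $\tilde O(d/\epsilon^4)$ comparisons and $\tilde O(d/\epsilon^4)$ bits simultaneously (Theorem 1). No linear or quadratic program is solved.

(*ii*) Without identifiers, for fixed regret and noise level, we keep the memory nearly linear in $d$ at the cost of $\tilde O(d^3)$ comparisons (Theorem 2). This algorithm handles arbitrary fixed order, independent noise, and ties of width up to about $\epsilon^2/\sqrt d$, however many tuples are tied. Order, noise and ties are three of the four directions left open in [18].

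(*iii*) For small constant $\epsilon$ and $o(n/d)$ comparisons, we prove that $\Omega(d)$ bits are necessary, and $\Omega(d^2)$ bits if failure is not allowed (Theorem 3). Thus, on long streams, the memory of Theorem 1 and that of [18] are each optimal in their own class, up to logarithmic factors.

Our bounds are polynomial in $1/\epsilon$, whereas those of [18] are polylogarithmic. The improvement therefore concerns high dimension and moderate accuracy. We have not optimized constants, and we report no experiments.

Section 2 defines the problem and Section 3 reviews related work. Sections 4 and 5 present the algorithms, Section 6 gives the lower bounds, and Section 7 concludes.

## 2 Problem definition

We use the normalization of [18]. The database $D\subseteq\mathbb R^d$ has $n\ge2$ tuples of norm at most 1. The utility is $\mathrm{util}(x)=u^Tx$ with $\|u\|=1$, and $x^*$ is a tuple of maximum utility.

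**Problem 1 (Interactive regret minimization).** Given $\epsilon,\delta\in(0,1)$, and comparing only tuples of $D$, return with probability at least $1-\delta$ a tuple $x$ with
$$\mathrm{util}(x^*)-\mathrm{util}(x)\le\epsilon .$$

We call such a tuple *$\epsilon$-good*. It has regret ratio at most $\epsilon/\mathrm{util}(x^*)$ when $\mathrm{util}(x^*)>0$, which is the guarantee of [18]. An algorithm *never errs* if its output is $\epsilon$-good for every input, every order and every choice of its random bits. The algorithm of [18] has this property.

Except in Section 5, we make the following assumption.

**Assumption 1.** All utilities are distinct, and the oracle answers every comparison correctly.

**Definition 1 (Streaming model).** The algorithm knows $n$ and reads the tuples once. Its memory is what it keeps between arrivals. In the model *without identifiers*, a tuple can be shown or returned only while it is stored in full. In the model *with identifiers*, its position in the stream suffices for these two purposes. An identifier never gives the algorithm access to the attributes again.

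The order is either uniformly random, or arbitrary but fixed before the algorithm starts. In the second case it may depend on $u$.

The notation $\tilde O$ hides factors polylogarithmic in $n,d,1/\epsilon$ and $1/\delta$. Throughout,
$$\lambda=\lceil\log_2(4n^2/\delta)\rceil,\qquad k=15\lambda .$$
A *random sketch* is a $k\times d$ matrix $\Pi$ with independent uniform entries $\pm1/\sqrt k$.

**Lower bound on comparisons.** The standard-basis example of [18] shows that $\Omega(d)$ comparisons are needed even for $\epsilon=1/2$ and $\delta=1/3$. Take $u$ to be a slight fixed perturbation of a random basis vector. The answers do not depend on which vector it is until that vector is shown.

## 3 Related work

**Interactive regret minimization.** Nanongkai et al. [14] introduced the problem and learn $u$ by showing synthesized tuples. Xie et al. [17] require that only real tuples be shown. The closest work to ours is [18], from which we take the idea of chaining filters that each remove a constant fraction of the stream. Their guarantee under ties grows with the size of the largest set of mutually tied tuples.

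**Learning from comparisons.** The filters of [18] rest on the inference technique of Kane et al. [11, 12]. Cohen-Addad et al. [4] apply this technique to offline combinatorial optimization. Hopkins et al. [8] study active classification with enriched queries when few examples can be stored. These methods discard a point when stored points certify that it is not needed. Theorem 3 shows that certification cannot reach subquadratic memory in our problem.

**Memory lower bounds.** Quadratic lower bounds are known for streaming linear prediction [5] and for fast high-accuracy regression [16]. They apply to algorithms that may fail. In our problem, allowing failure changes the answer from quadratic to linear.

**Tools.** Our training step is the classical Kaczmarz or Widrow–Hoff update, and Lemma 4 is its standard potential analysis [3]. Using a trained random function to detect novel inputs is the idea behind random network distillation [2]. Grouping points by their response goes back to sliced inverse regression [13], and writing prefix sums over a binary tree is also standard. Section 5 updates a perceptron only near its decision boundary, as active perceptrons do [6].

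## 4 Finding a tuple: random order

In this section we work with identifiers. Algorithm 1 manages a chain of filters and a *champion*, the best tuple examined so far.

> **Algorithm 1: A chain of filters**
>
> For each arriving tuple $x$:
> 1. If some finished filter drops $x$, go to the next tuple.
> 2. Compare $x$ with the champion and keep the identifier of the winner.
> 3. Give $x$ to the filter under construction. If this finishes the filter, start a new one.
>
> Return the champion when the stream ends or $\lambda$ filters are finished.

A filter consists of a $k\times d$ matrix $G$ and a table of sketches $Gy$ of examined tuples. It drops $x$ if $Gx$ is close to a table entry. This requires two properties of $G$. Tuples of very different utility must have distant sketches, and the sketches of most tuples must fall into few clusters.

Set
$$\tau=\frac\epsilon8,\qquad \beta=\frac{\epsilon^2}{192\lambda^2},$$
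and let $T$ be the least power of two with $T\ge64d/(\beta\tau^2)$. We may assume $T\le n$, since otherwise the plain scan meets our bounds.

The filter first sorts $T-1$ *pivots*, keeping only their identifiers. They cut the utility range $[-1,1]$ into $T$ buckets, and binary search finds the bucket $b(x)$ of any tuple. We then train $G$ so that $Gx$ is close to a centre attached to $b(x)$. The centres are learned at the same time.

The representation of the centres matters. If each centre were a separate parameter starting at zero, the first visit to every bucket would pull $Gx$ towards zero, and $T$ such pulls could erase $u$. We avoid this by using the fact that utility is monotone across buckets.

Make the buckets, in order, the leaves of a complete binary tree. A root-to-leaf path has $H=1+\log_2T\le\lambda$ nodes. Let $p(b)\in\{0,1\}^{2T-1}$ indicate the path to bucket $b$. Every monotone function from buckets to $[-1,1]$ can be written as $a^Tp(b)$ with $\|a\|^2\le4H$, which is logarithmic in $T$. Define
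$$\phi(x)=\Big(\sqrt\beta\,x,\ -\frac{p(b(x))}{\sqrt{2H}}\Big).$$
Note that $\|\phi(x)\|^2\le\beta+\frac12\le1$.

> **Algorithm 2: Building a filter**
>
> Draw a fresh random sketch $\Pi$ and a uniform $J\in\{1,\dots,T\}$. Set $X=[\,\Pi\mid0\,]\in\mathbb R^{k\times(d+2T-1)}$.
> 1. Sort the first $T-1$ tuples received. These are the pivots.
> 2. For each of the next $J-1$ tuples $x$, find $b(x)$ and set $X\leftarrow X-(X\phi(x))\,\phi(x)^T$.
> 3. Let $G$ be the first $d$ columns of $X$. For each of the next $4T$ tuples $y$, put $Gy$ in the table.
>
> The finished filter drops $x$ if $\|Gx-Gy\|\le\tau$ for some table entry $Gy$.

A filter's own sketch has no influence on which tuples train it. This independence is why $k$ can be logarithmic.

**Theorem 1.** *Under Assumption 1, on a random-order stream with identifiers, Algorithms 1 and 2 return an $\epsilon$-good tuple with probability at least $1-\delta$. The number of comparisons, the number of memory words, and the number of arithmetic operations per tuple are all*
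$$O\big(d\,\epsilon^{-4}\log^4(n/\delta)\big).$$
*Words of $O(\log(nd/(\epsilon\delta)))$ bits suffice.*

The proof is in Appendix A.

## 5 Finding a tuple: arbitrary order, noise and ties

We now give up identifiers, random order and exact answers.

**Assumption 2.** There are known parameters $\rho\in(0,\frac12]$ and $\sigma\ge0$ for which the following holds. Asked about $(x,y)$, the oracle returns $s\in\{-1,0,1\}$, drawn independently each time from an unknown distribution that depends only on the pair. With $\Delta=\mathrm{util}(x)-\mathrm{util}(y)$, the mean $\mu$ of $s$ satisfies
$$\mu\Delta\ge0,\qquad\text{and}\qquad|\mu|\ge\rho|\Delta|\ \text{ whenever }|\Delta|>\sigma .$$

This covers the oracle of [18] that declares a tie when $|\Delta|\le\sigma$, with $\rho=\frac12$. It covers answers flipped with pair-dependent probabilities at most $\frac12-\rho$. It also covers the Bradley–Terry model $\mu=\tanh(\Delta/2)$, with $\rho=\frac13$.

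We can no longer afford to store pivots. In their place we keep one vector $\theta$, and we match tuples that have nearly the same score $\theta^Tx$. After comparing a matched pair, we add its signed half-difference to $\theta$. This vector is almost orthogonal to $\theta$, so $\|\theta\|=O(\sqrt P)$ after $P$ steps. On the other hand, $u^T\theta$ grows in expectation whenever the pair has a large true gap. Hence few compared pairs have large gaps, in any order of arrival.

We cannot tell which pairs these are. We therefore train the sketch on all compared pairs, using steps small enough that the exceptions do no harm. Set
$$\eta=\frac{\epsilon}{4\lambda},\qquad R=\Big\lceil\frac{2^{18}d\sqrt\lambda}{\rho\eta^4}\Big\rceil,\qquad P=R^2,\qquad\gamma=\frac{2^{12}d}{P\eta^2}.$$

> **Algorithm 3: A filter of capacity $m$**
>
> Set $\theta=0$ and $G=\Pi$, a fresh random sketch. Ignore all input after the first $m$ tuples. Cut the input into windows of length $\ell=\lceil m/P\rceil$. In each window:
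> 1. Assign each tuple $x$ to bucket $\lfloor\theta^Tx\rfloor$. Within each bucket, match the first tuple with the second, the third with the fourth, and so on.
> 2. When a tuple $y$ opens a pair, forward it and record $Gy$ for its bucket. When its partner $x$ arrives, drop $x$ if $\|Gx-Gy\|\le\eta/4$, and forward it otherwise.
> 3. Choose one of the $\ell$ positions uniformly in advance. If the tuple $y$ there opens a pair, store it. If its partner $x$ arrives, ask about $(x,y)$, and keep the answer $s$ and the vector $v=(x-y)/2$.
> 4. At the end of the window, clear the buckets. If a question was asked, set $\theta\leftarrow\theta+sv$ and $G\leftarrow G-\gamma(Gv)v^T$.

We run a pipeline of these filters, with capacities $m_i=(3/4)^in$ for all $i\ge0$ such that $m_i\ge40R^3$. Each filter reads what the previous one forwards.

The first $40R^3$ tuples to leave the pipeline are *finalists*. The first finalist becomes the champion. Each later finalist is compared with the champion $\lceil32\lambda/(\rho\epsilon)^2\rceil$ times, and replaces it if the average answer is at least $\rho\epsilon/4$. We return the last champion.

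**Theorem 2.** *Suppose that Assumption 2 holds with $\sigma\le\epsilon^2/(3200\lambda^2\sqrt d)$. For every order fixed in advance, and without identifiers, the pipeline returns an $\epsilon$-good tuple with probability at least $1-\delta$. It stores $O(\log n)$ tuples and $\tilde O(d/(\rho\epsilon^4))$ further real numbers, and asks*
$$\tilde O\big(d^3/(\rho^5\epsilon^{14})\big)$$
*comparisons.*

The proof is in Appendix B.

## 6 How much memory is necessary

For the lower bounds we grant the algorithm extra power. It has a free clock, free random bits and unlimited computation. It may compare or return any positions that have already arrived. We charge only for the bits kept between arrivals.

**Theorem 3.** *There are constants $c>0$ and $d_0$ such that the following holds for $d\ge d_0$ and $\epsilon\le1/400$. Consider a single-pass algorithm with $M$ bits of memory. Suppose that, on every input satisfying Assumption 1 and presented in random order, it asks fewer than $cn/d-1$ comparisons in expectation.*

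1. *If it returns an $\epsilon$-good tuple with probability at least $2/3$ on every such input, then $M\ge cd$.*
2. *If it never errs, then $M\ge cd^2$.*

The gap between the two classes can be very large. Take $\epsilon=1/400$ and $n=\lceil2^{d^{0.1}}\rceil$. With $\delta=1/n$, Theorem 1 uses $O(d^{1.5})$ bits and $O(d^{1.4})$ comparisons. An algorithm with the same memory that never errs needs $2^{\Omega(d^{0.1})}$ comparisons.

The proof is in Appendix C.

## 7 Conclusion

For a small fixed regret, we determined up to logarithmic factors how much memory is needed to find a favourite tuple in a long random-order stream with few comparisons. It is linear in the dimension if a small failure probability is allowed, and quadratic otherwise. Nearly linear memory also suffices under arbitrary fixed order, independent noise and narrow ties.

We do not know whether $\tilde O(d)$ comparisons and $\tilde O(d)$ memory can be achieved together without identifiers, or in arbitrary order. The best dependence on $\epsilon$ in nearly linear memory is also open.

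## References

1. D. Achlioptas. Database-friendly random projections: Johnson–Lindenstrauss with binary coins. *JCSS*, 2003.
2. Y. Burda, H. Edwards, A. Storkey, O. Klimov. Exploration by random network distillation. *ICLR*, 2019.
3. N. Cesa-Bianchi, P. Long, M. Warmuth. Worst-case quadratic loss bounds for prediction using linear functions and gradient descent. *IEEE Trans. Neural Networks*, 1996.
4. V. Cohen-Addad et al. Combinatorial optimization using comparison oracles. arXiv:2511.15142, 2025.
5. Y. Dagan, G. Kur, O. Shamir. Space lower bounds for linear prediction in the streaming model. *COLT*, 2019.
6. S. Dasgupta, A. Kalai, C. Monteleoni. Analysis of perceptron-based active learning. *JMLR*, 2009.
7. K. Davidson, S. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, 2001.
8. M. Hopkins, D. Kane, S. Lovett, M. Moshkovitz. Bounded memory active learning through enriched queries. *COLT*, 2021.
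9. W. Johnson, J. Lindenstrauss. Extensions of Lipschitz mappings into a Hilbert space. *Contemporary Mathematics*, 1984.
10. B. Kalyanasundaram, G. Schnitger. The probabilistic communication complexity of set intersection. *SIAM J. Discrete Math.*, 1992.
11. D. Kane, S. Lovett, S. Moran, J. Zhang. Active classification with comparison queries. *FOCS*, 2017.
12. D. Kane, S. Lovett, S. Moran. Generalized comparison trees for point-location problems. *ICALP*, 2018.
13. K.-C. Li. Sliced inverse regression for dimension reduction. *JASA*, 1991.
14. D. Nanongkai, A. Lall, A. Das Sarma, K. Makino. Interactive regret minimization. *SIGMOD*, 2012.
15. A. Razborov. On the distributional complexity of disjointness. *Theoretical Computer Science*, 1992.
16. V. Sharan, A. Sidford, G. Valiant. Memory-sample tradeoffs for linear regression with small error. *STOC*, 2019.
17. M. Xie, R. C.-W. Wong, A. Lall. Strongly truthful interactive regret minimization. *SIGMOD*, 2019.
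18. G. Zhang, N. Tatti, A. Gionis. Finding favourite tuples on data streams with provably few comparisons. *KDD*, 2023.

## A Proofs for Section 4

A random sketch satisfies $\|\Pi\|_F^2=d$. The lower-tail bound of Achlioptas [1] gives, for every fixed $z$,
$$\Pr\big[\|\Pi z\|<\|z\|/2\big]\le e^{-k/15}=e^{-\lambda}.\tag{1}$$

Both algorithms rely on the following lemma.

**Lemma 4.** *Let $X_t=X_{t-1}(I-\phi_t\phi_t^T)$, where $\|\phi_t\|\le1$. Then, for all $t$ and all vectors $w,e$ of matching dimensions,*
$$\sum_{i\le t}\|X_{i-1}\phi_i\|^2\le\|X_0\|_F^2,\tag{2}$$
$$\|X_t^Tw-e\|^2\le\|X_0^Tw-e\|^2+\sum_{i\le t}(e^T\phi_i)^2.\tag{3}$$

*Proof.* We have $\|X_i\|_F^2=\|X_{i-1}\|_F^2-(2-\|\phi_i\|^2)\|X_{i-1}\phi_i\|^2$, which gives (2).

For (3), put $g=\phi_i^TX_{i-1}^Tw$ and $\zeta=e^T\phi_i$. Step $i$ subtracts $g\phi_i$ from $X_{i-1}^Tw$. It therefore changes the squared distance to $e$ by
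$$-2g(g-\zeta)+g^2\|\phi_i\|^2\le2g\zeta-g^2\le\zeta^2.\qquad\square$$

Fix one filter, and condition on everything before its construction starts. The unread tuples that survive the earlier filters arrive in uniformly random order. Let $m$ be their number. Whether the filter is finished depends only on $m$ and $J$.

To leave room for rounding, we use only two facts about the drop test: it fires when $\|Gx-Gy\|\le\tau/2$, and it does not fire when $\|Gx-Gy\|>2\tau$.

**Lemma 5 (Safety).** *With probability at least $1-2n2^{-\lambda}$, if the filter is finished, then $\|Gx^*-Gy\|>2\tau$ for every table tuple $y$ that is not $\epsilon$-good.*

*Proof.* We first bound the number of training tuples in a bucket. Condition on $J$ and on the set of tuples used in Steps 1 and 2. The training tuples form a uniformly random subset containing at most half of this set. So any given $\lambda$ tuples that are consecutive in utility are all training tuples with probability at most $2^{-\lambda}$. Except with probability $n2^{-\lambda}$, every bucket therefore receives fewer than $\lambda$ training tuples. Assume this from now on.

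Apply the updates of Step 2 to the matrix $Y_0=[\,I_d\mid0\,]$. Call the result $Y$, and call its first $d$ columns $A$. Then $X=\Pi Y$ and $G=\Pi A$.

For a tree node $\nu$, let $\mathrm{low}(\nu)$ be the left end of the utility interval that it covers. Put $a_{\rm root}=-1$, and put $a_\nu=\mathrm{low}(\nu)-\mathrm{low}(\mathrm{parent}(\nu))$ for the other nodes. Then $a^Tp(b)=\mathrm{low}(b)$.

Below the root, $a_\nu$ is either zero or the width of the left sibling of $\nu$. On each level these numbers are nonnegative and sum to at most 2. Hence $\|a\|^2\le4H$.

Take $e=(u,\sqrt{2H\beta}\,a)$. Then
$$\|Y_0^Tu-e\|^2\le8\beta H^2,\qquad e^T\phi(x)=\sqrt\beta\,\big(\mathrm{util}(x)-\mathrm{low}(b(x))\big).$$
The last difference lies between 0 and the width of $b(x)$. The bucket widths sum to 2, so the sum of $(e^T\phi(x))^2$ over the training tuples is at most $4\beta\lambda$. By (3),
$$\|A^Tu-u\|^2\le8\beta H^2+4\beta\lambda\le12\beta\lambda^2=\epsilon^2/16 .$$

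Let $y$ be a table tuple that is not $\epsilon$-good, and put $z=x^*-y$. Since $\|z\|\le2$,
$$\|Az\|\ge u^TAz\ge u^Tz-2\|A^Tu-u\|>\epsilon/2 .$$
The matrix $A$, the bucket loads and the table tuples are independent of $\Pi$. By (1), we get $\|Gz\|>\epsilon/4=2\tau$ except with probability $e^{-\lambda}$. A union bound over the table completes the proof. $\square$

**Lemma 6 (Progress).** *Let $m'$ be the number of unread tuples that survive all filters when the new one is finished, with $m'=0$ if it is never finished. Then $\mathbb E[m']\le m/2$.*

*Proof.* We may assume $m\ge5T-1$, since otherwise $m'=0$. Write $X=[\,G\mid W\,]$, and define the centre of bucket $b$ as $c(b)=Wp(b)/\sqrt{2H\beta}$. Then
$$X\phi(x)=\sqrt\beta\,\big(Gx-c(b(x))\big).$$
Call $x$ *stray* for $X$ if $\|Gx-c(b(x))\|>\tau/4$.

Imagine that training runs for $T$ tuples. By (2), at most $16d/(\beta\tau^2)\le T/4$ of them are stray when they arrive. Since $J$ is uniform and independent, the $J$-th is stray with probability at most $1/4$.

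Given the first $J-1$ training tuples, the $J$-th is uniform among those that remain of the $m$ tuples. Let $f$ be the fraction of these remaining tuples that are stray for the final matrix. We have shown that $\mathbb E[f]\le1/4$.

Now condition on Steps 1 and 2. Consider the $4T$ table tuples and any one later tuple, if there is one. These $4T+1$ tuples are exchangeable. Two non-stray tuples in the same bucket have sketches within $\tau/2$ of each other. So the later tuple survives only if it is stray, or if it is the only non-stray tuple of its bucket among the $4T+1$.

At most $T$ of the tuples have the second property. The survival probability is therefore at most $f+T/(4T+1)$. Summing over the later tuples and taking expectations proves the lemma. $\square$

*Proof of Theorem 1.* By Lemma 6, the probability that some unread tuple survives $\lambda$ finished filters is at most $n2^{-\lambda}\le\delta/4$. At most $n$ filters are built, so the conclusion of Lemma 5 holds for all of them except with probability $2n^2 2^{-\lambda}\le\delta/2$.

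Outside these events there are two cases. Either $x^*$ is compared with the champion, or it meets the drop test of some table tuple $y$. In the second case $y$ is $\epsilon$-good, and $y$ was compared with the champion. Either way the output is $\epsilon$-good.

Each of the at most $\lambda$ filters asks $O(T\log T)$ comparisons, stores $O(kT)$ words, and spends $O(kT)$ operations on a tuple. All three totals are $O(\lambda^2T)=O(d\lambda^4/\epsilon^4)$.

Finally, suppose that stored entries are rounded to precision $\xi$. Rounding within a filter does not change which tuples train it, or their buckets. Each update is a contraction, so rounding errors accumulate at most additively. Every computed sketch is thus within $O(T\xi\sqrt{kT})$ of its exact value. An inverse-polynomial $\xi$ makes this error at most $\tau/4$, which preserves both facts about the drop test. $\square$

## B Proofs for Section 5

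Fix a filter of capacity $m\ge40R^3$ and condition on its input, assumed to have length at most $m$. The input depends only on earlier filters. There are at most $P$ windows.

The vector $\theta$, the matchings and the questions do not depend on this filter's $\Pi$. Hence $G=\Pi A$ at all times, where $A$ is a product of matrices $I-\gamma vv^T$ that is independent of $\Pi$. Since $\gamma\le1$, Lemma 4 applies with $\phi=\sqrt\gamma\,v$.

Let $v_j$ and $s_j$ be the vector and the answer in window $j$, both zero if no question is asked. Put $\zeta_j=u^Tv_j$.

**Lemma 7.** *We always have $\|\theta\|\le\sqrt{2P}$. With probability at least $1-e^{-\lambda}$,*
$$\sum_j\zeta_j^2\le\frac{2R\sqrt\lambda}{\rho}+\frac{P\sigma^2}4 .$$

*Proof.* Matched tuples share a bucket, so $|\theta^Tv_j|\le\frac12$. Also $\|v_j\|\le1$. Each update therefore increases $\|\theta\|^2$ by at most 2. In particular,
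$$\sum_js_j\zeta_j=u^T\theta\le\sqrt{2P}.$$

Let $\mu_j$ be the mean of $s_j$ given the past and the chosen pair. By Assumption 2, $\mu_j\zeta_j\ge2\rho(\zeta_j^2-\sigma^2/4)$. By the Azuma–Hoeffding inequality, $\sum_j(\mu_j-s_j)\zeta_j\le\sqrt{2P\lambda}$ except with probability $e^{-\lambda}$. Combining these bounds gives
$$2\rho\Big(\sum_j\zeta_j^2-\frac{P\sigma^2}{4}\Big)\le\sqrt{2P}+\sqrt{2P\lambda}\le4R\sqrt\lambda.\qquad\square$$

It follows that a window has at most $2\sqrt{2P}+2\le5R$ nonempty buckets.

**Lemma 8 (Safety).** *With probability at least $1-2e^{-\lambda}$, the filter forwards a tuple whose utility is within $\eta$ of the best utility in its input.*

*Proof.* The hypothesis of Theorem 2 says that $\sigma\le\eta^2/(200\sqrt d)$. Apply (3) with $X_0=I$ and $w=e=u$. On the event of Lemma 7, at all times,
$$\|A^Tu-u\|^2\le\gamma\sum_j\zeta_j^2\le\frac{2^{13}d\sqrt\lambda}{R\rho\eta^2}+\frac{2^{10}d\sigma^2}{\eta^2}\le\frac{\eta^2}{16}.$$

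Fix a best tuple $x$ of the input. If it opens a pair, it is forwarded. Otherwise its partner $y$ has been forwarded, and we may assume $u^T(x-y)>\eta$. As in Lemma 5, it follows that $\|A(x-y)\|>\eta/2$.

Both $A$ and $y$ are independent of $\Pi$. By (1), we have $\|G(x-y)\|>\eta/4$ except with probability $e^{-\lambda}$, and then $x$ is forwarded. $\square$

**Lemma 9 (Progress).** *With probability at least $1-e^{-\lambda}$, the filter forwards at most $3m/4$ tuples.*

*Proof.* Call a matched pair *far* if both of its tuples are forwarded. Let $f_j$ be the number of far pairs in window $j$, and let $I_j$ indicate that the question in this window concerns a far pair.

Since $\theta$ and $G$ stay fixed during a window, $f_j$ is determined before the random position is drawn. Given the past, $I_j$ therefore has mean $f_j/\ell$.

When $I_j=1$, we have $\gamma\|Gv_j\|^2>\gamma\eta^2/64$. By (2), on every run,
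$$\sum_jI_j\le\frac{64d}{\gamma\eta^2}=\frac P{64}.$$

A Bernoulli variable $I$ with mean $q$ satisfies $\mathbb E[e^{q/2-I}]\le1$. Thus $\mathbb E\exp\big(\sum_j(f_j/(2\ell)-I_j)\big)\le1$. By Markov's inequality, except with probability $e^{-\lambda}$,
$$\sum_jf_j\le2\ell\Big(\frac P{64}+\lambda\Big)\le\frac m8 .$$
Here we used $\lambda\le P/64$ and $\ell\le2m/P$.

At most $m/2$ tuples open a pair that is later completed. At most $5RP\le m/8$ tuples remain unmatched. The three counts add up to at most $3m/4$. $\square$

*Proof of Theorem 2.* The number of filters is at most $\log_{4/3}n\le\min\{2\lambda,2n\}$. Apply Lemmas 8 and 9 to the filters in order. Except with probability $6ne^{-\lambda}$, no capacity is exceeded, fewer than $40R^3$ tuples leave the pipeline, and one of them has utility at least
$$\mathrm{util}(x^*)-2\lambda\eta=\mathrm{util}(x^*)-\epsilon/2 .$$

By Hoeffding's inequality, except with probability $2ne^{-\lambda}$, every average in the final stage differs from its mean by less than $\rho\epsilon/4$. A replacement then implies $\mu>0$, so the champion's utility never decreases. A finalist that is better than the champion by more than $\epsilon/2>\sigma$ has $\mu\ge\rho\epsilon/2$, so it does replace the champion. The output is therefore $\epsilon$-good. The total failure probability is at most $8ne^{-\lambda}\le\delta$.

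Each filter stores one tuple and $O(kd+kR)$ numbers, and asks at most $P$ questions. The final stage asks $O(R^3\lambda/(\rho\epsilon)^2)$ questions. Substituting $R=\tilde O(d/(\rho\epsilon^4))$ gives the stated bounds. $\square$

## C Proofs for Section 6

Both parts use tuples of the form $(x_t,z_t)/2$, padded with zeros if necessary. Here $\|x_t\|\le1$, and the $z_t$ are independent and uniform in $[0,1]$. The utility vector is
$$u=(u_0,\kappa)/\sqrt{1+\kappa^2},\qquad\|u_0\|=1,\quad0<\kappa\le1/1000 .$$

Tuples with $x_t\perp u_0$ are ordered by $z_t$, whatever $u_0$ and $\kappa$ are. None of them is $\epsilon$-good if some other tuple has $u_0^Tx_t\ge1/100$.

Cut the stream into $K=\lfloor n/w\rfloor$ blocks of a length $w\le d$ chosen below, and a remainder. Let $Q<cn/d-1$ be the expected number of comparisons under the input distribution in question. For small enough $c$, we have $n\ge100w$ and
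$$(3Q+1)/K\le1/4.\tag{4}$$
An exchangeable distribution of streams is a mixture of random-order inputs, so the algorithm's guarantees apply to it.

*Proof of Theorem 3, part 1.* We use the unique-disjointness theorem [10, 15]. Alice and Bob hold $w$-element subsets $A$ and $B$ of a universe of size at least $4w$, with $|A\cap B|\le1$. Deciding with bounded error whether the sets intersect takes $\Omega(w)$ bits of communication, even with public randomness.

Take $w=\lfloor(d-1)/11\rfloor$, and identify a universe of size $11w$ with standard basis vectors. The players publicly permute the universe. They also publicly draw the $z_t$, the algorithm's random bits, and a uniform block. Let $S$ be the complement of $B$, of size $m=10w$.

Bob fills all positions outside the block with independent uniform elements of $S$. Alice partitions the positions of the block according to the equality pattern of $w$ independent draws from $m$ symbols. She fills the classes with distinct random elements of $A$.

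The players simulate the algorithm, answering comparisons according to the $z_t$. They stop with an *alarm* when a position in the block is compared or returned. This takes $2M+O(1)$ bits.

If $A\cap B=\emptyset$, the $x_t$ are independent and uniform in $S$, and independent of the choice of block. The simulation is a true run, with any $u_0\in B$. By (4), the alarm has probability at most $(2Q+1)/K\le1/4$.

Now suppose $A\cap B=\{u_0\}$, and condition on $S$ and $u_0$. Let $\mathcal E$ be the event that $u_0$ occurs exactly once. Then
$$\Pr[\mathcal E]=(1-1/m)^{w-1}\ge0.9.$$
Consider a particular block that contains $u_0$ once and $r$ distinct elements of $S$. Writing $(m)_r$ for the falling factorial, Alice produces it with probability
$$\frac{(m)_{r+1}}{m^w}\cdot\frac1{w\,(m)_r}\le\frac1{w\,m^{w-1}} .$$

Compare this with the exchangeable stream that has $u_0$ at a uniform position and independent elements of $S$ elsewhere. By the last display, each stream in $\mathcal E$ is at most $n/(Kw)\le1.02$ times as likely in the simulation as under that distribution. So, with probability at least $0.9-1.02/3>1/2$, the event $\mathcal E$ holds and a true run returns the planted tuple.

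The simulation agrees with the true run until that tuple is first compared. Hence the alarm has probability more than $1/2$. A constant number of repetitions distinguishes the two cases, and therefore $M=\Omega(d)$. $\square$

*Proof of Theorem 3, part 2.* Let $m=\lfloor(d-1)/2\rfloor$ and $w=\lfloor m/2\rfloor$, and suppose that $M\le mw/2$. Let $\Gamma$ be an $m\times2m$ standard Gaussian matrix and let $V=\ker\Gamma$. Draw the $x_t$ independently from the unit sphere of $V$, and take any $u_0\perp V$.

Fix the $z_t$, the algorithm's random bits, and one block. Call the block *quiet* if no comparison is asked while it is read, and none of its positions is ever compared or returned. We show that it is quiet with probability at most $1/2$.

Call a sequence of $w$ unit vectors in $\mathbb R^{2m}$ *spread* if each is at distance at least $1/2$ from the span of its predecessors. A uniform unit vector in $\mathbb R^m$ is within $1/2$ of a fixed subspace of dimension at most $m/2$ with probability $e^{-\Omega(m)}$, by concentration of random projections [9]. So the block is spread except with probability $we^{-\Omega(m)}$.

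For each ordered pair of memory states, consider the spread sequences that lead from the first state to the second across this block without any comparison. If there are any, fix one as the *representative* of the pair. There are at most $2^{2M}$ representatives, and they do not depend on $\Gamma$.

Suppose that the actual block is spread and quiet. Replace it by the representative of its pair of states. For every $u_0\perp V$, the algorithm asks the same questions, receives the same answers, and returns the same tuple, which lies outside the block.

If a vector of the representative were at distance at least $1/100$ from $V$, we could take $u_0$ along its component orthogonal to $V$. A generic $\kappa$ keeps all utilities distinct, and the output would not be $\epsilon$-good. As the algorithm never errs, the whole representative lies within $1/100$ of $V$.

It remains to show that this is unlikely. We have $\|\Gamma\|\le4\sqrt m$ except with probability $e^{-m/2}$ [7]. In that case, every vector $y$ within $1/100$ of $V$ satisfies $\|\Gamma y\|\le0.04\sqrt m$.

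Fix a spread sequence $y_1,\dots,y_w$. Given $\Gamma y_1,\dots,\Gamma y_{i-1}$, the vector $\Gamma y_i$ is Gaussian with covariance at least $\frac14I$. Its density is at most $(2/\pi)^{m/2}$, and a ball of radius $r\sqrt m$ has volume at most $(2\pi er^2)^{m/2}$. So the conditional probability that $\|\Gamma y_i\|\le0.04\sqrt m$ is at most $(0.08\sqrt e)^m\le4^{-m}$.

A union bound over the representatives now gives, for large $d$,
$$\Pr[\text{the block is quiet}]\le we^{-\Omega(m)}+e^{-m/2}+2^{2M}4^{-mw}\le\tfrac12 .$$

Each comparison prevents at most three blocks from being quiet, and the output prevents at most one more. Averaging over the fixed randomness and summing over blocks yields $3Q+1\ge K/2$, which contradicts (4). Hence $M>mw/2=\Omega(d^2)$. $\square$
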